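# Censored Threshold Bandits, With and Without Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Threshold Bandit problem of Abernethy, Amin and Zhu, a learner sees one of $m$ threshold values, pulls one of $K$ arms, and is paid if the arm's sample reaches the threshold. Under censored feedback the sample is revealed only when it falls short. Their guarantees for this case require decreasing or cyclic thresholds, and they argue that an adversarial order multiplies the regret by $m$. We show that the worst-case factor is only logarithmic. For every order, even an adaptive one, an arm with gap $\Delta$ contributes regret $O\big(\Delta^{-1}\log T\cdot\log(1+\min\{m,1/\Delta\})\big)$, and we prove a matching lower bound. When the order is random, a second algorithm removes the extra logarithm and attains the rates of the classical multi-armed bandit.

## 1 Introduction

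The stochastic *Multi-armed Bandit* (MAB) problem has a well-understood cost of learning. An arm whose mean is $\Delta$ below the best accounts for regret of order $\log(T)/\Delta$ over $T$ rounds. This is unavoidable (Lai and Robbins, 1985), and the *Upper Confidence Bound* (UCB) algorithm achieves it (Auer et al., 2002a).

Abernethy, Amin and Zhu (2016), henceforth AAZ, asked what happens when the standard for success changes between rounds. In their *Threshold Bandit*, the learner sees a threshold $c^t\in\{1,\dots,m\}$, and arm $i$ succeeds with probability $F_i(c^t)=\Pr(X_i\ge c^t)$. With *censored* feedback, only unsuccessful samples are observed. For example, a firm choosing among suppliers may learn a product's quality only when a customer rejects it.

Let $\Delta_i(j)$ be the gap of arm $i$ at threshold $j$, let $\Delta_i$ be its smallest positive value, and let $\Delta_{\min}=\min_i\Delta_i$. AAZ prove regret $O(\sum_i\log(T)/\Delta_i)$ when the feedback is uncensored or the thresholds are non-increasing. Their main censored result, Theorem 5, assumes that the thresholds cycle through all $m$ values, and its leading term is

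$$128\,\log m\,\log T\sum_i\frac{\max_j\Delta_i(j)}{\Delta_{\min}^2}. \tag{1}$$

They ask whether the dependence on the gaps can be improved, and whether uniformly random thresholds can be handled.

We give three results, which answer both questions.

1. **Every order (Theorem 1).** Against adaptively chosen thresholds, a UCB algorithm has regret
$$O\Big(\sum_i\frac{\log T}{\Delta_i}\,\log\big(1+\min\{m,1/\Delta_i\}\big)\Big).$$
This improves (1), needs no assumption on the order, and stays bounded as $m\to\infty$. The algorithm also has regret $O(\sqrt{KT}\log T)$.
2. **A matching lower bound (Theorem 2).** The gap-dependent rate above is optimal up to an absolute constant, for every $m$, every $K$ and all gaps up to $1/64$.
3. **Random order (Theorem 3).** For exchangeable thresholds, including i.i.d. thresholds with unknown law, the regret is $O(\min\{\sqrt{KT},\,K\log(T)/\Delta_{\min}\})$ when best arms are unique. An arm-by-arm version also holds. As a corollary, the factor $\log m$ in (1) can be removed, at an additive cost independent of $T$.

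Censoring is a case of *partial cross-learning* (Balseiro et al., 2023), because a pull at one threshold reveals the reward at all lower ones. The feedback graph is acyclic, so the general bounds of that paper give $\tilde O(\sqrt{mKT})$. The censored-feedback bound of Agarwal et al. (2023) is likewise polynomial in the support size. Optimistic Kaplan-Meier estimates have been used for dark pools (Ganchev et al., 2010) and survival outcomes (Cui and Papanicolaou, 2026). Zhang et al. (2026) allow adaptive censoring in a pricing problem whose reward is an integral of the survival function. They point out that classical Kaplan-Meier confidence bounds do not directly apply under such censoring.

The closest idea to our first result is due to Han et al. (2020). They observed that a sample censored *below* a point still informs the distribution function at that point. They used this to obtain regret $O(\sqrt T\log^3T)$ in first-price auctions, with one unknown distribution and an oblivious adversary. We use the same observation. The sharp rate comes from a new deviation bound that holds for all censoring patterns at once.

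Throughout, logarithms are natural and $C$ denotes an absolute constant that may change between lines.

## 2 Another Look at Kaplan-Meier

We begin with a single arm with survival function $F$. It is pulled at most $T\ge4$ times, at adaptively chosen censor values in $M=\{1,\dots,m\}$.

After each pull we toss a fair coin, and on heads we replace the sample by $+\infty$. The modified sample has survival function $G(j)=(1+F(j))/2\ge1/2$ on $M$. Put $G(0)=1$ and define

$$h_j=1-\frac{G(j)}{G(j-1)},\qquad \Lambda(c)=-\log G(c),\qquad \psi(x)=\begin{cases}-\log(1-x)&0\le x\le\frac12,\\ \log2+2x-1&x>\frac12.\end{cases}$$

Then $h_j\le1/2$, $\Lambda(c)=\sum_{j\le c}\psi(h_j)$ and $\sum_jh_j\le\log2$. The function $\psi$ is convex, $1\le\psi'\le2$, and $\psi'$ is $4$-Lipschitz.

We view a pull with censor value $c$ as *testing* the gates $1,\dots,c$ in turn. It stops with a *failure* at the first gate that exceeds the modified sample. Censored feedback reveals the outcome of every test. Given the past, a test of gate $j$ fails with probability $h_j$. We may therefore generate all outcomes in advance as an independent array, with one Bernoulli$(h_j)$ sequence for each gate.

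Let $Y_j$ be the number of tests of gate $j$ so far. For $n=1,2,4,\dots$, let $f_{j,n}$ count the failures among tests $n,\dots,2n-1$ of gate $j$, and put $f_{j,0}=0$. Let $n_j$ be the size of the last completed block, with $n_j=0$ if $Y_j=0$. Since the $Y_j$ are non-increasing in $j$,

$$n_1\ge n_2\ge\dots\ge n_m\qquad\text{and}\qquad n_j\ge Y_j/4. \tag{2}$$

Let $\mathcal A$ be the set of powers of two in $[4,T]$. For $a\in\mathcal A$ define

$$\hat\Lambda_a(c)=\sum_{j\le c}\psi\Big(\frac{f_{j,n_j}}{n_j+a}\Big),\qquad V_a(c)=\sum_{j\le c}\frac{a\,h_j}{n_j+a}.$$

This is a blocked form of the estimator of Kaplan and Meier (1958), *padded* with $a$ fictitious survivors at each gate. Padded hazards go back to the confidence intervals of Thomas and Grunkemeier (1975).

**Lemma 1.** *Let $\beta=800\log T$. With probability at least $1-T^{-2}$, at all times and for all $c\in M$ and $a\in\mathcal A$,*

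$$-\frac\beta a\le\Lambda(c)-\hat\Lambda_a(c)\le\frac52V_a(c)+\frac\beta a.$$

*Proof.* Fix $c$ and $a$. The variables $\xi_{j,n}=\psi(f_{j,n}/(n+a))$ are independent. Write $\mu_{j,n}$ for their means.

*Bias.* Let $v=ah_j/(n+a)$. The ratio $f_{j,n}/(n+a)$ has mean $h_j-v$ and variance at most $v/a$. Hence $\psi(h_j-v)\le\mu_{j,n}\le\psi(h_j-v)+2v/a$. Since $a\ge4$, this gives $v/2\le\psi(h_j)-\mu_{j,n}\le2v$. For every profile $(n_j)$ we therefore have

$$\tfrac12V_a(c)\le\Lambda(c)-\sum_{j\le c}\mu_{j,n_j}\le2V_a(c). \tag{3}$$

*One block size.* Let $\lambda=a/32$. Reveal the $n$ outcomes behind $\xi_{j,n}$ one at a time. Each increment of the resulting Doob martingale is a centered Bernoulli$(h_j)$ variable times a predictable factor in $[0,2/(n+a)]$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\,e^{\pm\lambda(\xi_{j,n}-\mu_{j,n})}\le\exp\Big(\lambda^2\frac{4nh_j}{(n+a)^2}\Big).$$

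For $0\le b\le c$ define

$$S_n(b)=\sum_{b<j\le c}(\xi_{j,n}-\mu_{j,n}),\qquad W_n(b)=\sum_{b<j\le c}\frac{4nh_j}{(n+a)^2},$$

and let $Z_n=\max_b\{\lambda|S_n(b)|-\lambda^2W_n(b)\}\ge0$. As $b$ decreases from $c$, the processes $\exp(\pm\lambda S_n(b)-\lambda^2W_n(b))$ are nonnegative supermartingales started at $1$. Their maximal inequality gives $\Pr(Z_n\ge z)\le2e^{-z}$, so $\mathbb Ee^{Z_n/2}\le3$.

The $Z_n$ are independent, and at most $\log_2(T+1)$ block sizes can be completed. Since $3^{\log_2(T+1)}\le T^2$, Markov's inequality gives $\sum_nZ_n\le12\log T$ with probability at least $1-T^{-4}$.

*All profiles.* Take any non-increasing profile. Write $\{j\le c:n_j\le n\}=(b_n,c]$ and $\{j\le c:n_j<n\}=(b'_n,c]$. The gates with $n_j=n$ contribute $S_n(b_n)-S_n(b_n')$ to the fluctuation. In absolute value this is at most $2Z_n/\lambda+2\lambda W_n(b_n)$. The inequality

$$\frac n{(n+a)^2}\le\frac2{n+a}-\frac2{2n+a}$$

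telescopes over powers of two $n\ge n_j$, which gives $\sum_nW_n(b_n)\le8V_a(c)/a$. Thus, for all profiles simultaneously,

$$\Big|\hat\Lambda_a(c)-\sum_{j\le c}\mu_{j,n_j}\Big|\le\frac{768\log T}a+\frac12V_a(c).$$

Together with (3), this proves the claim for the fixed pair $(c,a)$, with $768\log T$ in place of $\beta$.

*All thresholds.* Split $M$ into at most $T$ intervals according to the value of $\lfloor T\Lambda(c)\rfloor$. Take a union bound over their endpoints and over $\mathcal A$, which involves at most $T^2$ pairs. The functions $\Lambda$, $\hat\Lambda_a$ and $V_a$ are non-decreasing in $c$. The bounds therefore extend to every $c$ with an additional error of $1/T\le1/a$. $\square$

A potential function now shows that $V_a$ cannot be large on many pulls.

**Lemma 2.** *Let $c_1,\dots,c_Q\in M$ have no strictly increasing subsequence longer than $\ell$, and let $N_j^q=\#\{p<q:c_p\ge j\}$. Suppose that $A\ge4$, $0<\theta\le1$, and*

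$$\sum_{j\le c_q}\frac{A\,h_j}{N_j^q+A}\ge\theta\qquad\text{for every }q\le Q.$$

*Then $Q\le10\,(A/\theta)\log(1+\min\{\ell,1/\theta\})$.*

*Proof.* Put $R=A/\theta$, $r=\lfloor R/\ell\rfloor$ and $\kappa=\min\{\ell,1/\theta\}$. If $p<q$ and $c_p\ge c_q$, then $N^q_{c_q}>N^p_{c_p}$. So the indices sharing a value of $N^q_{c_q}$ form a strictly increasing subsequence, and at most $r\ell\le R$ indices have $N^q_{c_q}<r$.

Every other index has $N_j^q\ge r$ for all $j\le c_q$. It therefore raises the non-decreasing potential

$$\Phi^q=\sum_jh_j\sum_{r\le N<N_j^q}\frac1{N+A}$$

by at least $1/R$. On the other hand, $\Phi^{Q+1}\le\log2\cdot\log(1+Q/(r+A-1))$, and $r+A-1\ge R/\ell+A/2\ge R/(2\kappa)$. With $x=Q/R$ we obtain

$$x-1\le\log2\cdot\log(1+2\kappa x)\le\log2\cdot\big(x+\log(2\kappa)\big).$$

Solving for $x$ gives $x\le10\log(1+\kappa)$. $\square$

## 3 The Censored Threshold Bandit Model

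There are $K\ge2$ arms with unknown survival functions $F_1,\dots,F_K$. On round $t$ the learner sees $c^t\in M$ and chooses an arm $I^t$. A fresh sample $X^t$ is drawn from that arm. The learner earns $\mathbb I[X^t\ge c^t]$ and observes $\min\{X^t,c^t\}$. With $\Delta_i(j)=\max_kF_k(j)-F_i(j)$, the regret is

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Delta_{I^t}(c^t).$$

Recall that $\Delta_i$ is the smallest positive value of $\Delta_i(j)$. An arm that is optimal everywhere is omitted from sums involving $\Delta_i$. We consider two ways of generating the thresholds.

1. **Adversarial order:** $c^t$ may depend on everything that happened before round $t$.
2. **Random order:** $(c^1,\dots,c^T)$ is exchangeable, and independent of the arms' samples and the learner's coins. This covers i.i.d. thresholds and any fixed list shuffled uniformly.

## 4 PKMUCB: Padded Kaplan-Meier based Upper Confidence Bound Algorithm

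We keep the estimator of Section 2 for each arm. A small value of $\Lambda_i(c)$ means a large value of $F_i(c)$, so optimism selects the smallest lower confidence bound.

$$\textbf{PKMUCB Algorithm:}\qquad I^t\in\arg\min_i\ \max_{a\in\mathcal A}\Big\{\hat\Lambda_{i,a}(c^t)-\frac\beta a\Big\}.$$

**Theorem 1.** *Let $T\ge\max\{K,4\}$ and let the order be adversarial. Suppose that, almost surely, the thresholds have no strictly increasing subsequence longer than $\ell$. (One may always take $\ell=\min\{m,T\}$.) Then PKMUCB, which does not need to know $\ell$, satisfies*

$$\mathrm{Regret}_T\le C\sum_i\frac{\log T}{\Delta_i}\,\log\big(1+\min\{\ell,1/\Delta_i\}\big)$$

*and $\mathrm{Regret}_T\le C\sqrt{KT\log T\,\log(1+\ell)}$.*

*Proof.* With probability at least $1-1/T$, Lemma 1 holds for all arms. Suppose that on this event arm $i$ is played at threshold $c$, where arm $*$ is optimal. The index of $i$ is at most that of $*$, which is at most $\Lambda_*(c)$. Hence for every $a\in\mathcal A$,

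$$\tfrac12\Delta_i(c)=G_*(c)-G_i(c)\le\Lambda_i(c)-\Lambda_*(c)\le\tfrac52V_{i,a}(c)+2\beta/a. \tag{4}$$

Fix $i$ and $\varepsilon\in(0,1]$. Call round $t$ *costly* if $I^t=i$ and $\Delta_i(c^t)\ge\varepsilon$, and let $Q_i(\varepsilon)$ count these rounds. We claim that

$$\mathbb E\,Q_i(\varepsilon)\le C\,\frac{\log T}{\varepsilon^2}\,\log\big(1+\min\{\ell,1/\varepsilon\}\big). \tag{5}$$

Let $a$ be the power of two in $[8\beta/\varepsilon,16\beta/\varepsilon)$. If $a>T$, then (5) follows from $Q_i(\varepsilon)\le T$. Otherwise, on the good event, (4) gives $V_{i,a}(c^t)\ge\varepsilon/10$ on every costly round.

Consider the costly rounds whose coin shows heads. Each of them tests every gate up to its threshold. By (2), their thresholds satisfy the hypothesis of Lemma 2 with $A=4a$ and $\theta=\varepsilon/10$. This bounds their number on the good event, and the complementary event adds at most $1$ to its expectation. Whether a round is costly is decided before its coin is tossed, so $\mathbb EQ_i(\varepsilon)$ is twice that expectation. This proves (5).

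Finally, $\mathrm{Regret}_T=\sum_i\int_0^1\mathbb EQ_i(\varepsilon)\,d\varepsilon$. For the first bound, use $Q_i(\varepsilon)=Q_i(\Delta_i)$ when $\varepsilon\le\Delta_i$, and integrate (5). For the second, use $\sum_iQ_i(\varepsilon)\le T$ when $\varepsilon\le\sqrt{K\log T\log(1+\ell)/T}$, and (5) otherwise. $\square$

Non-increasing thresholds have $\ell=1$, so Theorem 4 of AAZ is a special case up to constants. Their uncensored Theorem 2 follows from the same proof when every censor value is taken to be $m$.

At the other extreme is their *staged order*, in which $m$ divides $T$ and each of $1,2,\dots,m$ appears in turn for $T/m$ rounds. Call an algorithm *consistent* if its regret under this order is $o(T^b)$ for every $b>0$ and every instance. The algorithm may know $T$ and the order.

**Theorem 2.** *Fix $m\ge1$ and $\Delta_2,\dots,\Delta_K\in(0,1/64]$. Let the arms take values in $\{0,\dots,m\}$, with $F_1(j)=\frac34-\frac j{4m}$ and $F_i(j)=F_1(j)-\Delta_i$ for $j\in M$ and $i\ge2$. Under the staged order, every consistent algorithm satisfies*

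$$\liminf_{T\to\infty}\frac{\mathrm{Regret}_T}{\log T}\ge\frac1{6400}\sum_{i=2}^K\frac{\log(1+\min\{m,1/\Delta_i\})}{\Delta_i}.$$

The proof appears in the appendix.

Theorem 1 also shows that Theorem 3 of AAZ is incorrect as stated. On the instance above, it asserts regret of order at least $m\log(T/m)\sum_i\Delta_i^{-2}$. For large $m$ and $T\ge m^2$ this exceeds our upper bound, even if each term is multiplied by its gap. Their argument treats the stages as independent bandit problems. In fact the earlier stages measure $F_i(j-1)$, and the only new quantity in stage $j$ is the mass between $j-1$ and $j$. A small mass is cheap to estimate, and these masses sum to at most one.

## 5 SWEEP: An Auction based Algorithm for Random Order

When the order is random, the learner can preview typical thresholds and plan as though they arrived from highest to lowest. It can then explore each arm at the highest thresholds where that arm is still a contender.

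### 5.1 Exchangeable Setting

To avoid ties, replace $c^t$ by the *point* $x^t=c^t+U^t$, with independent $U^t$ uniform on $[0,1)$. Write $F_i(x)=F_i(\lfloor x\rfloor)$, and likewise for $\Delta_i(x)$. A *policy* maps points to arms. A *table* is the data gathered by following one fixed policy for a stretch of rounds.

For a table $D$, let $n=n_i^D(x)$ be the largest power of two such that $D$ contains at least $n-1$ pulls of arm $i$ at points above $x$. Let $X_{i,1},X_{i,2},\dots$ be the samples of that arm, listed in decreasing order of their points. Define

$$\hat F_i^D(x)=\frac1n\sum_{r=1}^{n-1}\mathbb I[X_{i,r}\ge\lfloor x\rfloor],\qquad w_i^D(x)=\frac1{\sqrt n}.$$

Censoring hides none of these indicators. The algorithm uses a sufficiently large absolute constant $B$.

---

**Algorithm 1** SWEEP

Start with any policy $\pi_1$ and an empty table $D_{0,0}$. For epoch $k=1,2,\dots$:

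1. **Appraisal.** Follow $\pi_k$ for $2^k-1$ rounds. Let $v_k(x)$ be the estimate of $F_{\pi_k(x)}(x)$ from the resulting table.
2. **Auctions.** For $d=0,\dots,k$, auction $(k,d)$ lasts $2^{k-d}-1$ rounds.
   - Draw $L\sim\mathrm{Bin}(2^{k-d}-1,\frac12)$ and follow $\pi_k$ for the first $L$ rounds. Their points are the *markers*.
   - Define the outcome at every point $x$ recursively, from the top down. Let $s_i(x)$ be one plus the number of markers above $x$ won by arm $i$. For each earlier table $D=D_{k',d'}$ with $s_i(x)\le B^2n_i^D(x)$, arm $i$ bids
$$\hat F_i^D(x)-(k-k'+d+d')\,w_i^D(x)+\mathbb I[d=0]\,\frac B{\sqrt{s_i(x)}}.$$
   - The *price* $p_{k,d}(x)$ is the maximum of $v_k(x)$ and all bids. If some bid exceeds $v_k(x)$, the highest bidder *wins* $x$, with ties broken by index, and $\sigma_{k,d}(x)$ is that arm. Otherwise nobody wins and $\sigma_{k,d}(x)=\pi_k(x)$.
   - Follow $\sigma_{k,d}$ for the remaining rounds, obtaining the table $D_{k,d}$.
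3. **Update.** Set $\pi_{k+1}(x)=\sigma_{k,d}(x)$, where $d$ maximizes $p_{k,d}(x)$.

---

The first auction of each epoch explores optimistically. The later ones verify promising arms with growing confidence, in the spirit of median elimination (Even-Dar et al., 2006), which avoids a factor $\log K$. The binomial preview is borrowed from the secretary problem (Kleinberg, 2005).

Define the *margin* of arm $i$ as $\gamma_i=\min_j|F_i(j)-\max_{k\ne i}F_k(j)|$.

**Theorem 3.** *In random order, SWEEP satisfies, for every round $t$ and every $\eta\in(0,1]$,*

$$\mathbb E\,\Delta_{I^t}(c^t)\le C\Big(\eta+\frac1t\sum_i\frac1{\max\{\gamma_i,\eta\}}\Big).$$

*Consequently, for $T\ge2$,*

$$\mathrm{Regret}_T\le C\min\Big\{\sqrt{KT},\ \sum_i\frac{\log T}{\gamma_i}\Big\}. \tag{6}$$

The proof appears in the appendix.

If best arms are unique, as AAZ assume, then $\gamma_i\ge\Delta_{\min}$. If one arm is the unique best everywhere, then $\sum_i1/\gamma_i\le2\sum_i1/\Delta_i$. On the instance of Theorem 2, shuffling the thresholds therefore saves the entire extra logarithm. Neither term of (6) can be improved in general, because arms supported on $\{0,m\}$ form an ordinary Bernoulli bandit (Lai and Robbins, 1985; Auer et al., 2002b).

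### 5.2 Cyclic Permutation Setting

A learner facing cyclic thresholds can simulate uniformly random ones. This removes $\log m$ from the leading term of (1).

**Corollary 1.** *Suppose that each successive block of $m$ thresholds is a permutation of $M$. Then there is an algorithm whose regret satisfies (6) up to an additive term $O(m\log^3m)$.*

Two questions remain open. The optimal gap-free rate for adversarial order lies between $\sqrt{KT}$ and the second bound of Theorem 1, and we have not determined it. We also do not know whether $\gamma_i$ can always be replaced by $\Delta_i$ in (6).

## References

- J. Abernethy, K. Amin and R. Zhu. Threshold bandits, with and without censored feedback. *NIPS*, 2016.
- A. Agarwal, R. Ghuge, V. Nagarajan and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427, 2023.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002a.
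- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002b.
- S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni and J. Schneider. Contextual bandits with cross-learning. *Math. Oper. Res.*, 2023.
- Y. Cui and A. Papanicolaou. Variance-adaptive upper confidence bounds for multi-armed bandits with Kaplan-Meier survival estimation. arXiv:2611.24988, 2026.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- K. Ganchev, M. Kearns, Y. Nevmyvaka and J. Wortman Vaughan. Censored exploration and the dark pool problem. *Commun. ACM*, 2010.
- Y. Han, Z. Zhou and T. Weissman. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795, 2020.
- E. Kaplan and P. Meier. Nonparametric estimation from incomplete observations. *JASA*, 1958.
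- R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. *SODA*, 2005.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.*, 1990.
- M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.
- D. Thomas and G. Grunkemeier. Confidence interval estimation of survival probabilities for censored data. *JASA*, 1975.
- M. Zhang, Y. Wang and H. Luo. Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949, 2026.

## A Omitted Proofs

### Proof of Theorem 2

Fix $i\ge2$ and write $\Delta=\Delta_i$. Set

$$J=\lceil m/2\rceil,\qquad r=32m\Delta,\qquad H=\sum_{u=1}^J\frac1{u+r},\qquad \alpha_u=\frac{2\Delta}{H(u+r)}\quad(1\le u\le J).$$

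Since $r\le J$, we have $H\ge1/2$, and so $\alpha_u\le1/(8m)$. With $\kappa=\min\{m,1/\Delta\}$ we also have

$$H\ge\log\Big(1+\frac J{1+r}\Big)\ge\log\Big(1+\frac\kappa{66}\Big)\ge\frac{\log(1+\kappa)}{66}. \tag{7}$$

Arm $i$ puts mass at least $1/(4m)$ on each value. For $j\in\{J,\dots,m\}$, form an alternative instance by moving mass $\alpha_u$ of arm $i$ from the value $j-u$ to the value $m$, for every $u\le J$. This raises $F_i(j)$ by $2\Delta$, so arm $i$ becomes best at threshold $j$ with a lead of $\Delta$.

Consider a pull of arm $i$ at a threshold $c\le j$. Under the alternative, each uncensored outcome has probability at least $1/(8m)$, and the censored outcome has probability at least $1/4$. Bounding the KL divergence by the $\chi^2$ divergence and applying Cauchy-Schwarz, the pull contributes at most

$$8m\sum_{u>j-c}\alpha_u^2+4\Big(\sum_{u>j-c}\alpha_u\Big)^2\le12m\sum_{u>j-c}\alpha_u^2.$$

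Let $q_c$ be the expected number of pulls of arm $i$ in stage $c$ under the original instance, and let $Q=\sum_cq_c$. Let $P_j$ and $P'_j$ be the laws of the history through stage $j$ under the original instance and the $j$th alternative. The chain rule gives

$$\mathrm{KL}(P_j\|P_j')\le12m\sum_{u=1}^J\alpha_u^2\sum_{c=j-u+1}^jq_c.$$

Summed over $j$, this is at most $12mQ\sum_uu\alpha_u^2\le48mQ\Delta^2/H$. There are at least $m/2$ values of $j$, so some $j$ has $\mathrm{KL}(P_j\|P'_j)\le96Q\Delta^2/H$.

Let $E$ be the event that arm $i$ is played in more than half of stage $j$. The Bretagnolle-Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $P_j(E)+P_j'(E^c)\ge\frac12e^{-\mathrm{KL}(P_j\|P_j')}$. The regrets on the two instances therefore sum to at least

$$\frac{T\Delta}{4m}\exp(-96Q\Delta^2/H).$$

The alternatives form a finite family that does not depend on $T$. Consistency thus forces $\Delta Q\ge(1-o(1))H\log(T)/(96\Delta)$. Apply (7) and sum over $i$. $\square$

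### Proof of Theorem 3

Fix $t$ and $\eta$. Write $x=x^t$, and let $*$ be the best arm at $x$ with the smallest index. All functions below are evaluated at $x$. Put

$$\bar\gamma_i=\max\{\gamma_i,\eta\},\qquad H=\sum_i1/\bar\gamma_i,\qquad \rho_k=\eta+2^{-k}H.$$

Constants $C_B$ may depend on $B$, while constants $C$ do not.

**Clipping.** We use a smooth form of the clipping device of Simchowitz and Jamieson (2019). Let $\phi_i(z)=\min\{z,z^3/\bar\gamma_i^2\}$ for $z\ge0$, and $\phi_i(z)=0$ for $z<0$. This function is non-decreasing and equals $z$ for $z\ge\bar\gamma_i$. For $\lambda\ge0$,

$$\phi_i(\lambda z)\le\max\{\lambda,\lambda^3\}\phi_i(z),\qquad \phi_i(y+z)\le8\phi_i(y)+8\phi_i(z),\qquad \sum_{s\ge1}\phi_i(s^{-1/2})\le\frac4{\bar\gamma_i}.$$

For every arm $i$ and real number $p$,

$$\Delta_i(x)\le\eta+8\phi_*(F_*-p)+8\phi_i(p-F_i), \tag{8}$$

$$\phi_*(p-F_*)\le\eta+\phi_i(p-F_i). \tag{9}$$

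Both are immediate for $i=*$. For $i\ne*$ we have $\Delta_i(x)\ge\max\{\gamma_i,\gamma_*\}$. If also $\Delta_i(x)>\eta$, then $\phi_i$ and $\phi_*$ both fix $\Delta_i(x)$, and one of $F_*-p$ and $p-F_i$ is at least $\Delta_i(x)/2$. This gives (8). If $p-F_*>\eta$, then $p-F_i\ge\bar\gamma_i$, which gives (9).

**Table errors.** Extend each arm's list of samples in a table by independent draws, and put

$$Z_{i,n}=\max_{j\in M}\frac1{\sqrt n}\Big|\sum_{r<n}\big(\mathbb I[X_{i,r}\ge j]-F_i(j)\big)\Big|.$$

The DKW inequality (Massart, 1990) states that the empirical distribution function of $N$ i.i.d. samples has uniform error above $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$. The pulls in a table do not depend on that table's samples. Hence, conditionally on all points and on the history before the table,

$$\Pr(Z_{i,n}>z)\le2e^{-2z^2}. \tag{10}$$

With $n=n_i(x)$, the definition of $\hat F_i$ gives

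$$-(1+Z_{i,n})\,w_i\le\hat F_i-F_i\le Z_{i,n}\,w_i. \tag{11}$$

**Step 1: prices are rarely too high.** Define $a_k=\phi_{\pi_k}(|v_k-F_{\pi_k}|)$. Define $o_{k,d}=\phi_i(p_{k,d}-F_i)$ if arm $i$ wins $x$ in auction $(k,d)$ and $x$ is not one of its markers, and $o_{k,d}=0$ otherwise. For appraisals completed before round $t$, and auctions begun by round $t$, we claim

$$\mathbb E\,a_k\le C2^{-k}H,\qquad \mathbb E\,o_{k,d}\le C_B2^{-k-d}H. \tag{12}$$

Given $\pi_k$, the appraisal points and $x$ are exchangeable. So, for each $(i,s)$, the probability that $x$ is the $s$th highest of those points sent to arm $i$ is at most $2^{-k}$. On that event $w_i\le\sqrt{2/s}$. By (10) and (11), $\mathbb Ea_k\le C2^{-k}\sum_{i,s}\phi_i(s^{-1/2})\le C2^{-k}H$.

For an auction, condition on the history before it and on a value of $L$ for which $x$ is not a marker. The markers and $x$ are exchangeable. Adding $x$ to the markers does not change the outcome at $x$, and at most one marker is won by arm $i$ with counter $s$. Thus the event that $x$ is a non-marker won by $i$ with $s_i(x)=s$ has probability at most $\mathbb E[1/(L+1)]\le2^{d-k+1}$, given the history.

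On this event, (11) shows that the winning bid exceeds $F_i$ by at most

$$e_{i,s}=\mathbb I[d=0]\frac B{\sqrt s}+\sum_{(k',d')}\ \sum_{n\ge s/B^2}\frac{\big(Z^{k',d'}_{i,n}-(k-k'+d+d')\big)_+}{\sqrt n},$$

where the sums run over earlier tables and powers of two. This quantity is determined before the auction. By (10), $\|(Z-q)_+\|_3\le Ce^{-2q^2/3}\le C4^{-q}$ for $q\ge0$. Minkowski's inequality then gives $\|\sqrt s\,e_{i,s}\|_3\le C_B4^{-d}$, so $\mathbb E\phi_i(e_{i,s})\le C_B4^{-d}\phi_i(s^{-1/2})$. Summing over $(i,s)$ proves (12).

**Step 2: winning markers yields samples.** Consider an auction $(k,d)$ completed before round $t$. Write $w_{k,d}$ and $Z_{k,d}$ for the quantities in (11) for arm $*$ and table $D_{k,d}$.

Condition on the earlier history, on $x$, and on the unordered set of the auction's points. Since $L$ is binomial, each of these points is a marker independently with probability $1/2$. Reveal these labels from the top down. The winner at a point depends only on the labels above it. So the labels of the points won by $*$ are independent fair coins, which we extend to an infinite sequence.

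Let $S_r$ count the non-markers before the $r$th marker in this sequence, with $S_0=0$. The table contains at least $S_{s_*(x)-1}$ pulls of arm $*$ above $x$. Therefore

$$w_{k,d}\le\frac{\Gamma_{k,d}}{\sqrt{s_*(x)}},\qquad\text{where}\quad\Gamma_{k,d}^2=\sup_{r\ge0}\frac{2(r+1)}{S_r+1}. \tag{13}$$

The variable $\Gamma_{k,d}\ge1$ has a universal law and is independent of $x$ and the earlier history. Since $\mathbb E2^{-S_r}=(2/3)^r$, we have $\Pr(S_r\le r/4)\le0.8^r$. For $y\ge4$, the event $\Gamma_{k,d}^2>2y$ requires $S_r\le r/4$ for some $r>y-1$. Hence all moments of $\Gamma_{k,d}$ are finite. Moreover, (10) holds for $Z_{k,d}$ conditionally on these labels.

**Step 3: the best arm is well sampled.** For epochs completed before round $t$, define

$$u_k=\min_{0\le k'\le k}2^{k-k'}(1+Z_{k',0})\,w_{k',0}.$$

Then $u_0=1$ and $u_k\le2u_{k-1}$. In auction $(k,0)$, consider the table attaining $u_{k-1}$.

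- If arm $*$ may bid from this table, then (11) and $1+Z+r\le2^r(1+Z)$ for integers $r\ge0$ give $p_{k,0}\ge F_*-2u_{k-1}+B/\sqrt{s_*}$.
- If it may not, then $B/\sqrt{s_*}\le u_{k-1}$.

In both cases $B/\sqrt{s_*}\le y_k+2u_{k-1}$, where $y_k=(p_{k,0}-F_*)_+$. When $\Gamma_{k,0}\le\sqrt B$, inequality (13) yields

$$u_k\le(1+Z_{k,0})\,B^{-1/2}\,(y_k+2u_{k-1}).$$

Otherwise we use $u_k\le2u_{k-1}$. Taking expectations,

$$\mathbb E\phi_*(u_k)\le\frac C{\sqrt B}\,\mathbb E\phi_*(y_k)+\Big(\frac C{\sqrt B}+8\Pr(\Gamma_{k,0}>\sqrt B)\Big)\mathbb E\phi_*(u_{k-1}).$$

Choose $B$ so that the last coefficient is at most $1/4$. By (9) and (12), $\mathbb E\phi_*(y_k)\le\eta+\mathbb E[a_k+o_{k,0}]\le C_B\rho_k$. Since $\rho_0\ge1$ and $\rho_{k-1}\le2\rho_k$, induction gives

$$\mathbb E\phi_*(u_k)\le C_B\rho_k. \tag{14}$$

**Step 4: some price is high enough.** Put $z_0=u_k$ and $z_d=(1+Z_{k,d})w_{k,d}$ for $d\ge1$. In auction $(k,1)$ consider the table attaining $u_k$. In auction $(k,d)$ with $d\ge2$ consider $D_{k,d-1}$.

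- If arm $*$ may bid from this table, then (11) gives $p_{k,d}\ge F_*-2d\,z_{d-1}$.
- If it may not, then (13) gives $z_d\le(1+Z_{k,d})\Gamma_{k,d}\,z_{d-1}/B$.

Auction $(k,k)$ has no markers, so every bid is allowed there. Looking at the first $d\ge1$ for which the bid is allowed, we find

$$\phi_*\big(F_*-\max_dp_{k,d}\big)\le\phi_*(u_k)\sum_{d=1}^k(2d)^3\prod_{b=1}^{d-1}\frac{(1+Z_{k,b})^3\,\Gamma_{k,b}^3}B.$$

Each factor of the product has expectation at most $C/B$, given $x$ and the history before its auction. Enlarge $B$ so that $C/B\le1/2$. By (14), the left side then has expectation at most $C_B\rho_k$.

Now apply (8) with $i=\pi_{k+1}(x)$ and $p=\max_dp_{k,d}$. Here $\phi_i(p-F_i)\le a_k+\sum_do_{k,d}$, so (12) gives

$$\mathbb E\,\Delta_{\pi_{k+1}}(x)\le C_B\rho_k. \tag{15}$$

**Step 5: the regret of round $t$.** Let round $t$ lie in epoch $k$, so that $t\le6\cdot2^k$. We have $\mathbb E\Delta_{\pi_k}(x)\le C_B\rho_k$, by (15) if $k\ge2$ and trivially if $k=1$. This accounts for the event that the round follows $\pi_k$.

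Otherwise it follows $\sigma_{k,d}$, where $d$ is determined by $t$. Since $p_{k,d}\ge v_k$,

$$\phi_*(F_*-p_{k,d})\le\phi_*\big(\Delta_{\pi_k}(x)+|v_k-F_{\pi_k}|\big)\le\eta+2\Delta_{\pi_k}(x)+a_k.$$

The last inequality is immediate if $\pi_k(x)=*$. If not, $|v_k-F_{\pi_k}|$ either equals $a_k$ or is at most $\bar\gamma_{\pi_k}\le\Delta_{\pi_k}(x)+\eta$.

Combining this with (8) and (12) gives $\mathbb E\Delta_{I^t}(c^t)\le C_B\rho_k\le C_B(\eta+6H/t)$, which is the first claim. To obtain (6), take $\eta=\min\{1,\sqrt{K/t}\}$ or let $\eta\to0$, and sum over $t$. $\square$

### Proof of Corollary 1

The learner runs SWEEP on virtual i.i.d. uniform thresholds that it draws itself. At the start of each appraisal or auction it draws all the virtual points, and $L$ if needed. These determine every arm to be pulled in that phase.

If threshold $j$ occurs $N_j$ times among the $n$ virtual rounds of the phase, the learner makes those pulls during the next $\max_jN_j$ real cycles, at matching thresholds. On spare rounds it follows $\pi_k$, using a fresh $U^t$. By Jensen's inequality,

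$$\mathbb E\max_jN_j\le\log\sum_j\mathbb Ee^{N_j}\le\log m+2n/m.$$

Epoch $k$ has $k+2$ phases and at most $3\cdot2^k$ virtual rounds. Its expected real length is thus at most $6\cdot2^k+(k+2)m\log m$, and this length is independent of $\pi_k$.

Each cycle contains every threshold once, so (15) bounds the average regret of $\pi_k$ over a cycle by $C\rho_k$. Theorem 3 bounds the regret of the virtual rounds. The whole epoch therefore costs at most

$$C2^k\rho_k+(k+2)\,m\log m\cdot\min\{1,C\rho_k\}.$$

After $O(\log m)$ epochs we have $(k+2)m\log m\le2^k$, and the first term absorbs the second. Before then, the second terms total $O(m\log^3m)$. Only epochs with $2^{k-1}\le T$ begin by real time $T$. Optimizing $\eta$ in each epoch and summing proves the corollary. $\square$
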